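# Noise-Free SPSA Finds the Global Minimum of Confined Gaussian Losses With Roughness Index Between 4/5 and 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maryak and Chin proposed that the error in the gradient estimate of simultaneous perturbation stochastic approximation (SPSA) could replace the noise injected in simulated annealing. We examine this proposal when the loss is measured exactly. With square-summable step sizes and vanishing perturbation sizes, it fails on an open set of continuously differentiable losses. Our main result is that it succeeds just below differentiability. Let the loss be a smooth confining trend plus a stationary Gaussian field, such as a Matérn or power-exponential field, of known roughness index $4/5<H<1$ and any nonzero amplitude. With explicit gains and in every dimension, basic SPSA converges to the global minimizer in probability, and almost surely along a set of iterations of density one. The probability includes the draw of the loss. In one dimension the algorithm is deterministic finite-difference descent. The proof shows that the trajectory is asymptotically indistinguishable, in total variation, from one driven by a smoothed loss and independent Gaussian errors.**

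***Index Terms*—Gaussian random fields, global convergence, simulated annealing, simultaneous perturbation stochastic approximation (SPSA), stochastic optimization.**

## I. INTRODUCTION

Suppose that a loss $L(\theta)$, $\theta\in\mathbf R^p$, is to be minimized from measurements of its values alone. The SPSA algorithm of Spall [13] takes two measurements per iteration. In its basic form it is

$$\hat\theta_{k+1}=\hat\theta_k-a_k\,\frac{L(\hat\theta_k+c_k\Delta_k)-L(\hat\theta_k-c_k\Delta_k)+\varepsilon_k}{2c_k}\,\Delta_k ,\tag{1}$$

where $a_k,c_k>0$ are preassigned gains, $\Delta_k$ is a vector of independent random signs, and $\varepsilon_k$ is the measurement error. For $p=1$, (1) is the Kiefer–Wolfowitz recursion.

A recursion of this kind can stop at a local minimum. The classical remedy is to add Gaussian noise whose strength decreases slowly [3], [7]. Maryak and Chin [8] applied this remedy to SPSA and then asked whether it is needed: the gradient estimate in (1) is inaccurate, and its error might supply the exploration by itself. Their Theorem 2 asserts this for smooth losses, under large-deviation hypotheses and the condition $\sum(a_k/c_k)^2<\infty$.

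Later work has addressed parts of the question. Jia and Ouyang [4] prove that a two-point method anneals on a smooth loss if every measurement carries fresh noise of constant variance and the gains amplify that noise. Ohzeki [10] describes an effective temperature for SPSA through a diffusion approximation. The idea that fine structure in a loss can act as noise appears in Kong and Tao [6]. They obtain stochastic limiting dynamics and an approximate Gibbs law for constant-step gradient descent on a two-scale objective, as the small scale tends to zero.

We consider the case $\varepsilon_k=0$, where no noise enters from outside and the signs are the only randomness in the algorithm. The answer depends on the regularity of the loss.

- If $\sum a_k^2<\infty$ and $c_k\to0$, basic SPSA is trapped with positive probability on an open set of $C^1$ losses.
- If the loss is a smooth confining trend plus an isotropic Gaussian field of the type specified in Section III, with known index $4/5<H<1$, then explicit gains satisfying the same two conditions give global convergence.

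An example is the covariance $\exp(-|x|^{r})$, from the power-exponential family used to model deterministic computer experiments [12]. For every $8/5<r<2$ there are such gains for which (1) finds the global minimum. For $r=2$ there are none.

In the positive result the loss is drawn once and then held fixed. It has no separation of scales, and the limit is its exact minimizer, rough part included. Apart from the assertion in [8], we know of no earlier theorem in which (1), with exact measurements and vanishing gains, overcomes barriers of arbitrary height. The main difficulty is that the errors are not independent. The same field determines where the algorithm looks and what it sees there, and the trajectory keeps returning to regions it has already measured.

Section II gives the negative result. Section III states the main theorem, and Section IV is a summary. The main theorem is proved in the Appendix.

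## II. BASIC SPSA ON DIFFERENTIABLE LOSSES

Our first theorem allows measurement noise, so that it also covers the gains of [8]. Its hypotheses are as follows.

- **S1.** The point $\hat\theta_1$ is nonrandom, and the $\Delta_k$ are independent and uniform on $\{-1,1\}^p$.
- **S2.** The $\varepsilon_k$ are independent $N(0,\sigma^2)$ variables, independent of the signs. The value $\sigma=0$ is allowed.
- **S3.** The gains satisfy $c_k\to0$ and $\sum_k a_k^2(1+\sigma^2/c_k^2)<\infty$.

***Theorem 1:*** Under S1–S3, there are a smooth function $L_0$, a closed ball $D$, and $\delta>0$ such that every $C^1$ loss with $\|L-L_0\|_{C^1(D)}\le\delta$ satisfies

$$P\{L(\hat\theta_k)\ge\inf L+1\ \text{ for all }k\}\ge\delta .$$

*Proof:* Translate so that $\hat\theta_1=0$, and let $D$ be the ball about $0$ of radius $3+\sqrt p\,\sup c_k$. Let $L_0$ be smooth and even, equal to $|\theta|^2/2$ outside $\{2<|\theta|<3\}$, and equal to $-2$ somewhere.

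Fix $k_0$ so large that $\sqrt p\,c_k\le1$ for $k\ge k_0$. If $L=L_0$ and the errors vanish, the iterates stay at $0$. By continuity, $|\hat\theta_k|\le1/2$ for all $k\le k_0$ whenever $\delta$ and the first $k_0-1$ errors are small enough. This event has positive probability, and we condition on it.

Suppose that $k\ge k_0$ and $|\hat\theta_k|\le1$. The next increment has conditional mean $-a_k(\hat\theta_k+e_k)$, where $|e_k|\le p\delta\le1/2$. Its second moment is at most $C a_k^2(1+\sigma^2/c_k^2)$, with $C$ depending only on $p$. The function $\Psi(\theta)=(|\theta|-1/2)_+^2$ has a 2-Lipschitz gradient, and $\nabla\Psi(\theta)'(\theta+e)\ge0$ whenever $|e|\le1/2$. Stopping at the first exit from the unit ball therefore gives

$$P\{\text{exit}\}\le4C\sum_{k\ge k_0}a_k^2(1+\sigma^2/c_k^2).$$

This is at most $1/2$ if $k_0$ was chosen large enough. On the unit ball $L\ge-\delta$, while $\inf L\le-2+\delta$. Decreasing $\delta$ completes the proof. Q.E.D.

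*Comments:*

1) The gain hypothesis J4 of [8] implies S3. Thus the conclusion of [8, Th. 2] does not follow from its hypotheses on the perturbations, noise, smoothness, and gains. Its remaining hypotheses, which we do not examine, would have to exclude all the losses in Theorem 1.

2) Let $L=f+B$, where $f\in C^1$ and $B$ is a centered stationary Gaussian field with $C^1$ paths and a positive spectral density. A nonzero continuous functional on $C^1(D)$ is a compactly supported distribution, so its value at $B$ has positive variance. The law of $B$ therefore has full support in $C^1(D)$, and Theorem 1 rules out global convergence for all gains satisfying S3. This covers the covariance $\exp(-|x|^2)$ and the Matérn covariances of index greater than one.

## III. NOISE-FREE SPSA AS A GLOBAL OPTIMIZER ON ROUGH LOSSES

If the increments of $L$ over a distance $c_k$ have order $c_k^H$, with $H<1$, then a step of (1) has size about $a_kc_k^{H-1}$. An annealing step at inverse temperature $\beta_k$ has size about $(a_k/\beta_k)^{1/2}$. We choose the gains to match these two sizes, with $\beta_k$ increasing slowly. The hypotheses are as follows.

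- **R1.** Hypothesis S1 holds, the signs are independent of $L$, and $\varepsilon_k=0$.
- **R2.** The loss is $L=f+B$. The trend $f=f_0+f_1$ is nonrandom, $f_0$ is strongly convex, $f_1$ is bounded, and both are $C^2$ with bounded Hessians.
- **R3.** $B$ is a centered stationary Gaussian field with continuous paths and covariance
$$K(x)=\int_0^\infty e^{-u|x|^2}w(u)\,du .\tag{2}$$
Here $w\ge0$ is integrable, and $w(u)=w_0u^{-1-H}(1+O(u^{-1/2}))$ as $u\to\infty$, with $w_0>0$ and $4/5<H<1$.
- **R4.** The gains are
$$a_k=a\,k^{-\alpha},\qquad c_k=c\,\big[k^{-\alpha}\log^b(k+1)\big]^{1/(2-2H)},\tag{3}$$
where $a,c>0$ are arbitrary, $0<b<1/2$, and $0<1-\alpha\le(5H-4)/20$.

*Note 1.* Hypothesis R3 holds for the Matérn covariance of index $H$, for which $w(u)$ is proportional to $u^{-1-H}e^{-u_0/u}$. It also holds for $\exp(-|x|^{2H})$, for which $w$ is a one-sided stable density. Any nonzero amplitude and any length scale are allowed. The trend may have arbitrarily deep false wells.

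*Note 2.* The integral $\int u\,|w(u)-w_0u^{-1-H}|\,du$ is finite. Hence $K(0)-K(x)=\kappa|x|^{2H}+O(|x|^2)$, where $\kappa=w_0\Gamma(1-H)/H$. Define

$$\beta_k=\frac{4\,c_k^{2-2H}}{\kappa\,(4p)^H\,a_k},\tag{4}$$

which is a constant multiple of $\log^b(k+1)$. The user must know $H$, but need not know $\kappa$, the trend, or the barrier heights.

We can now state the main result. Probability refers jointly to the loss and the signs.

***Theorem 2:*** Under R1–R4, $L$ almost surely has a unique global minimizer $\theta^*$. There is a constant $C$ such that

$$P\{L(\hat\theta_k)-L(\theta^*)>\epsilon\}\le C\,\beta_k^{7p}\,e^{-\epsilon\beta_k}\qquad(k\ge1,\ 0<\epsilon\le1).\tag{5}$$

Consequently:

(a) $\hat\theta_k\to\theta^*$ in probability.

(b) Almost surely, $\hat\theta_k\to\theta^*$ along a set of indices of density one.

*Note 3.* Part (b) is a statement about almost every individual loss. It implies that the coordinatewise median of $\hat\theta_1,\dots,\hat\theta_k$ converges almost surely to $\theta^*$. For $p=1$ the signs cancel, so the theorem concerns the deterministic iteration

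$$\hat\theta_{k+1}=\hat\theta_k-a_k\,\frac{L(\hat\theta_k+c_k)-L(\hat\theta_k-c_k)}{2c_k}.$$

*Note 4.* The proof alternates between two implications. If the measurement points are well spread, the part of $B$ below some length scale acts as independent noise. If that part acts as independent noise, the points are better spread than was first known. For $H>4/5$, repeating the two steps raises the length scale until the remaining loss is smooth on the scale of a step.

## IV. SUMMARY

With exact measurements, square-summable step sizes, and vanishing perturbation sizes, basic SPSA fails on an open set of differentiable losses. On the confined Gaussian losses of Section III, with known index $4/5<H<1$, it converges to the global minimizer. For these losses the error of the difference quotient does the work of injected noise, as Maryak and Chin suggested it might.

The error bound is logarithmic in $k$, so we do not obtain the faster convergence hoped for in [8]. The theorem assumes exact arithmetic, which matters because $c_k$ decreases quickly. The bound $H>4/5$ comes from our proof, and we leave rougher fields open, including the Brownian index $H=1/2$.

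## APPENDIX (LEMMAS RELATED TO THEOREM 2 AND PROOF OF THEOREM 2)

Assume R1–R4, and let $n$ be a large horizon. Constants $C$ and terms $o(1)$ may depend on the data in R1–R4 and on the exponent $\eta$ below. They are uniform in the iteration indices and in the distance $d$. A quantity is *negligible* if it is $O(n^{-\delta})$ for some $\delta>0$, and an event is negligible if its probability is. We write KL for relative entropy.

Put $s_k=(2a_k/\beta_k)^{1/2}$, a constant multiple of $a_kc_k^{H-1}$. Since $\alpha>19/20$ and $1/(2-2H)>5/2$,

$$\sum_{k\le n}a_k\le Cn^{1-\alpha},\qquad c_k^{2-2H}=Ca_k\beta_k,\qquad \frac{k\,c_{k+1}}{s_k}\to0 .\tag{6}$$

Call $x_k^\pm=\hat\theta_k\pm c_k\Delta_k$ the *probes* of step $k$. For $i<j$, let $d_{ij}$ be the least of the four distances between a probe of step $i$ and a probe of step $j$.

We use two standard facts about Gaussian fields.

- Suppose each query is determined by the earlier answers and by data independent of the field. Then, by induction, the conditional law of the next answer is given by the usual Gaussian formulas, with the query points treated as constants.
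- Suppose a centered field on a ball of radius $n^C$ has standard deviation at most $v$, where $v\ge n^{-C}$, and its increments have standard deviation at most $n^C|x-y|^{1/2}$. Then its absolute value is at most $Cv\sqrt{\log n}$ throughout the ball, outside a negligible event. This follows from the Dudley and Borell–TIS inequalities [1, Chs. 1–2].

### A. Preliminary Bounds and the Noisy Model

Let $\xi\ge1$ be the least number such that

$$|B(x)|\le\xi(1+|x|)^{1/2},\qquad |B(x)-B(y)|\le\xi(1+|x|)|x-y|^{1/2}\quad(|x-y|\le1).\tag{7}$$

Because $H>1/2$, the $1/2$-Hölder norm of $B$ on a fixed ball has Gaussian tails, by the theorems of Kolmogorov and Fernique. Stationarity and a union bound over lattice translates give $P\{\xi>t\}\le Ce^{-t^2/C}$.

Write the difference quotient in (1) as $g+e$, with $g=\Delta_k'\nabla f(\hat\theta_k)$. Then $|e|\le C\xi c_k^{-1}(1+|\hat\theta_k|)^{1/2}$. Once $a_k$ is small,

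$$f(\hat\theta_{k+1})-f(\hat\theta_k)\le-a_kg(g+e)+Ca_k^2(g+e)^2\le a_ke^2 .$$

The function $(1+f-\inf f)^{1/2}$ is comparable to $1+|\theta|$, so it increases by at most $C\xi^2a_k/c_k^2$ at such a step. Each of the finitely many earlier steps satisfies $|\hat\theta_{k+1}|\le C(|\hat\theta_k|+\xi^2)$. There is therefore a constant $A\ge1$ such that, outside a negligible event, all iterates and probes up to step $n$ lie in $\{|x|\le n^A\}$.

Given $\eta>0$, put $\ell=n^{-\eta}$. On an enlarged probability space write $B=U+W$, where $U$ and $W$ are independent and their covariances are the parts of (2) with $u\le\ell^{-2}$ and $u>\ell^{-2}$, respectively. The field $U$ is smooth, and its derivatives of order $q\ge1$ have variance at most $C_q\ell^{2H-2q}$. The variance of $W$ is at most $C\ell^{2H}$.

Let $\chi$ be a smooth cutoff with uniformly bounded first and second derivatives, equal to $1$ for $|x|\le n^A$ and to $0$ for $|x|\ge2n^A$. Put $V=f+\chi U$. Call $U$ *regular* if, on all of $\mathbf R^p$,

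$$|\chi U|\le C\sqrt{\log n},\qquad|\nabla(\chi U)|\le M:=\ell^{H-1}\log n,\qquad\|\nabla^2(\chi U)\|\le\ell^{H-2}\log n .\tag{8}$$

Outside a negligible event, $U$ is regular and

$$|L(x)-V(x)|=|W(x)|\le\ell^H\log n\qquad(|x|\le n^A).\tag{9}$$

Let $\sigma_k^2$ be the variance of $W(x+c_k\Delta)-W(x-c_k\Delta)$. It depends on neither $x$ nor the sign vector $\Delta$. Put $\tilde s_k=a_k\sigma_k/(2c_k)$ and $\bar c_k=\min(c_k,\ell)$. Then

$$C^{-1}\bar c_k^{\,H}\le\sigma_k\le Cc_k^H,\qquad \tilde s_k^2=s_k^2\big[1+O\big((c_k/\ell)^{2-2H}\big)\big].\tag{10}$$

The lower bound comes from the range $u\ge\bar c_k^{-2}$ in (2). The other two statements follow from Note 2 and the variance of $\nabla U$.

The *noisy model* is the recursion

$$\theta_{k+1}=\theta_k-(a_kD_k+\tilde s_kZ_k)\Delta_k,\qquad D_k=\frac{V(\theta_k+c_k\Delta_k)-V(\theta_k-c_k\Delta_k)}{2c_k},\tag{11}$$

where $\theta_1=\hat\theta_1$ and the $Z_k$ are independent standard normal variables, independent of $U$ and the signs.

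Fix a regular $U$. We have $|D_k-\Delta_k'\nabla f(\theta_k)|\le CM$ and $\tilde s_k^2\le Ca_k$. Also $E\Delta_k\Delta_k'=I$ and $\theta'\nabla f(\theta)\ge|\theta|^2/C-C$. Hence

$$E|\theta_{k+1}|^2\le(1-a_k/C+Ca_k^2)E|\theta_k|^2+Ca_kM^2,$$

and therefore

$$\sup_kE\big(|\theta_k|^2+D_k^2\big)\le CM^2 .\tag{12}$$

Call $\eta$ *admissible* if the laws of $(U,(\Delta_k,\hat\theta_k)_{k\le n})$ and $(U,(\Delta_k,\theta_k)_{k\le n})$ are at negligible total variation distance. The central step of the proof is the following.

***Proposition:*** Every $\eta>2(1-\alpha)/(5H-4)$ is admissible.

### B. Proof of the Proposition

***Lemma 1.*** For all $i<j$ and $d>0$, $\;P\{d_{ij}\le d\}\le Cd/s_j$.

*Proof:* We first recall the local nondeterminism argument (cf. [11]). By (2), the spectral density of $B$ satisfies $S(\omega)\ge C^{-1}(1+|\omega|)^{-p-2H}$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$.

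Suppose that $y_1,\dots,y_m$ are at distance at least $d$ from $x$, where $d\le1$. Put $\psi_d=\psi((\cdot-x)/d)$ and $\nu=\delta_x-\sum t_i\delta_{y_i}$, with arbitrary real $t_i$. By the Cauchy–Schwarz inequality for Fourier transforms,

$$1=\Big(\int\psi_d\,d\nu\Big)^2\le C\int|\hat\nu|^2S\int\frac{|\hat\psi_d|^2}{S}\le Cd^{-2H}\operatorname{Var}\Big(\int B\,d\nu\Big).$$

Thus the conditional variance of $B(x)$ given the $B(y_i)$ is at least $d^{2H}/C$.

Let $r_k=\min(1,\min_{i<k}d_{ik}/c_k)$, with $r_1=1$. Let $\mathcal F_k$ be generated by all the signs and by the values of $B$ at the probes before step $k$. Apply the variance bound to $x_k^+$, conditioning also on $B(x_k^-)$. It follows that, given $\mathcal F_k$, the first coordinate of $\hat\theta_{k+1}$ is Gaussian with standard deviation at least $s_kr_k^H/C$. Hence, for $i\le k$,

$$P\{d_{i,k+1}\le d\}\le C\,(d/s_k)\,E\,r_k^{-H}.\tag{13}$$

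Summing over $i$ gives $P\{r_{k+1}\le t\}\le Ct\,(kc_{k+1}/s_k)E\,r_k^{-H}$ for $t<1$. Since $H<1$, integration in $t$ yields

$$E\,r_{k+1}^{-H}\le1+C\,(kc_{k+1}/s_k)\,E\,r_k^{-H}.$$

By (6), these expectations are bounded. The lemma now follows from (13). Q.E.D.

Say that *property* $\mathcal O(\lambda)$ holds if there are events $\Omega_n$, determined by $(\Delta_k,\hat\theta_k)_{k\le n}$ and having negligible complements, such that

$$E\Big[1_{\Omega_n}\sum_{j=i+1}^na_j1\{d_{ij}\le d\}\Big]\le n^{1-\alpha+\lambda+o(1)}\,d\qquad(i<n,\ d>0).\tag{14}$$

Lemma 1 gives $\mathcal O(\alpha/2)$.

***Lemma 2.*** If $\mathcal O(\lambda)$ holds and $(4H-3)\eta>2(1-\alpha)+\lambda$, then $\eta$ is admissible.

*Proof:* In the Gaussian Hilbert space of $W$, define the unit vectors

$$Y(k,x,\Delta)=\big[W(x+c_k\Delta)-W(x-c_k\Delta)\big]/\sigma_k .$$

Let $Y_k$ be the vector with parameters $(k,\hat\theta_k,\Delta_k)$, and let $X_k$ be its realized value. Put $\rho_{ij}=\langle Y_i,Y_j\rangle$, computed with the parameters treated as constants.

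*Step 1: the correlations are small.* For $u>0$,

$$\Big|\sum_{\pm,\pm}(\pm)(\pm)\,e^{-u|x_i^\pm-x_j^\pm|^2}\Big|\le C\min(1,c_i\sqrt u)\min(1,c_j\sqrt u)\,e^{-ud_{ij}^2/4}.$$

To see this, rescale to $u=1$. Write each difference whose radius is at most one as the integral of a derivative along its segment, and bound any other difference by the triangle inequality. The derivatives of $e^{-|x|^2}$ of order at most two are bounded by $Ce^{-|x|^2/2}$. They are evaluated at points of norm at least $d_{ij}-4\sqrt p$, which gives the stated bound.

For $u\ge\ell^{-2}$ we have $\min(1,c_k\sqrt u)\le\bar c_k\sqrt u$. Integrating against $w$, and using (10) and (6), gives

$$\rho_{ij}^2\le C(\bar c_i\bar c_j)^{2-2H}h(d_{ij})\le C\beta_n^2a_ia_j\,h(d_{ij}),\qquad h(d)=d^{4H-4}e^{-d^2/(4\ell^2)}.$$

The function $h$ is decreasing, and its integral over $(0,\infty)$ is $C\ell^{4H-3}$. By (14),

$$E\Big[1_{\Omega_n}\sum_{i<j\le n}\rho_{ij}^2\Big]\le n^{2(1-\alpha)+\lambda-(4H-3)\eta+o(1)}.$$

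The exponent is negative. By Markov's inequality, there is $\delta>0$ such that $\sum_{i<j\le n}\rho_{ij}^2\le n^{-\delta}$ outside a negligible event.

*Step 2: the conditional variances are close to one.* Let $\mathcal G_k$ be generated by $U$, all the signs, and $X_1,\dots,X_{k-1}$. Then $Y_k$ is determined by $\mathcal G_k$. The probes are almost surely distinct by Lemma 1, and $W$ has a positive spectral density, so the $Y_k$ are linearly independent.

Let $e_1,e_2,\dots$ be their Gram–Schmidt orthonormalization, and let $\zeta_k$ be the realized value of $e_k$. The vector $e_k$ is determined by $\mathcal G_k$, and $\zeta_k$ is standard normal given $\mathcal G_k$. For a vector $Y$, put

$$\mu_k(Y)=\sum_{i<k}\langle Y,e_i\rangle\zeta_i,\qquad v_k(Y)=\sum_{i<k}\langle Y,e_i\rangle^2 .$$

Given $\mathcal G_k$, the law of $X_k$ is $N(\mu_k,1-v_k)$, where $\mu_k=\mu_k(Y_k)$ and $v_k=v_k(Y_k)$.

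On the event from Step 1, every Gram matrix $(\rho_{ij})_{i,j<k}$ is within $1/2$ of the identity in operator norm. Hence $v_k\le2\sum_{i<k}\rho_{ik}^2$, and $\sum_{k\le n}v_k\le2n^{-\delta}$.

*Step 3: the conditional means are small.* Because $Y_k$ depends on the earlier answers, we need a bound that holds for all queries at once. We obtain it on a grid, as in the analysis of Gaussian process bandits [14].

For a fixed unit vector $Y$ and real $t$, the sequence $\exp(t\mu_k(Y)-t^2v_k(Y)/2)$ is a martingale. Therefore

$$P\{|\mu_k(Y)|\ge\sqrt v\,\log n,\ v_k(Y)\le v\}\le2e^{-(\log n)^2/2}.\tag{15}$$

The $L^2$ distance between $Y(k,x,\Delta)$ and $Y(k,x',\Delta)$ is at most $n^C|x-x'|^H$. So the vectors with $k\le n$ and $|x|\le n^A$ have an $n^{-2}$-net of polynomial size. Apply (15) to every element of the net, every $k\le n$, and every $v=2^jn^{-2}\le2$ with $j\ge0$.

Passing from a net element to a vector within distance $n^{-2}$ changes $\sqrt{v_k(Y)}$ by at most $n^{-2}$. It changes $\mu_k(Y)$ by at most $n^{-2}(\sum_{i\le n}\zeta_i^2)^{1/2}$, which is at most $n^{-1}$ outside an event of probability $1/n$. Thus, outside a negligible event,

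$$\mu_k^2\le C(v_k+n^{-2})\log^2n\qquad(k\le n).$$

After decreasing $\delta$, we have $\sum_{k\le n}(\mu_k^2+v_k)\le n^{-\delta}$ outside a negligible event.

*Step 4: total variation.* Let $k^*$ be the first $k$ for which $\sum_{i\le k}(\mu_i^2+v_i)>n^{-\delta}$. The event $\{k^*\le k\}$ belongs to $\mathcal G_k$. Replace $X_k$ by $\zeta_k$ for $k\ge k^*$. This changes $(X_k)_{k\le n}$ only on a negligible event.

Given $U$ and the signs, the relative entropy of the modified sequence with respect to independent standard normals is

$$E\sum_{k\le n,\ k<k^*}\tfrac12\big[\mu_k^2-v_k-\log(1-v_k)\big]\le n^{-\delta}.$$

By Pinsker's inequality, $(X_k)_{k\le n}$ is negligibly far in total variation from $(Z_k)_{k\le n}$, jointly with $U$ and the signs. As long as its probes stay in $\{|x|\le n^A\}$, the algorithm (1) is exactly (11) with $Z_k=X_k$. Q.E.D.

***Lemma 3.*** If $\eta$ is admissible, then $\mathcal O((1-H)\eta)$ holds.

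*Proof:* Let $J$ be the least index such that $c_k\le\ell$ for all $k\ge J$. Then $J^{\alpha/2}=n^{(1-H)\eta+o(1)}$. Lemma 1 gives the required bound for the terms $j\le J$ in (14).

For the other terms, we first work in the noisy model with a fixed regular $U$ and use a discrete form of Tanaka's formula. Let $y_k$ be the first coordinate of $\theta_k$. Let $\mathcal H_k$ be generated by all the signs and $Z_1,\dots,Z_{k-1}$. Given $\mathcal H_k$, the variable $y_{k+1}$ has a Gaussian density $q_k$, with standard deviation $\tilde s_k$ and a mean $\bar y_k$ satisfying $|\bar y_k-y_k|=a_k|D_k|$.

Take $k\ge k_1:=\max(i,J)$. By (10), $\tilde s_k$ is comparable to $s_k$. Let $z$ be $\mathcal H_i$-measurable, put $t=|\bar y_k-z|/\tilde s_k$, and let $\varphi$ be the standard normal density. Then

$$E\big[\,|y_{k+1}-z|\;\big|\;\mathcal H_k\big]-|\bar y_k-z|=2\tilde s_k\int_0^\infty v\,\varphi(t+v)\,dv\ge\frac{\tilde s_k\varphi(t)}{C(1+t)^2}.$$

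The last inequality follows by restricting the integral to $v\le1/(1+t)$.

By (6), $c_{k+1}/\tilde s_k\le C/J\le1/\log n$. If $t\le\log n$, it follows that $q_k(z\pm c_{k+1})\le C\varphi(t)/\tilde s_k$. If $t>\log n$, then $\tilde s_k^2q_k(z\pm c_{k+1})\le n^{-2}$. In both cases,

$$\tilde s_k^2\,q_k(z\pm c_{k+1})\le C\log^2n\,\Big(E\big[\,|y_{k+1}-z|\;\big|\;\mathcal H_k\big]-|y_k-z|+a_k|D_k|\Big)+n^{-2}.$$

Take expectations and sum over $k_1\le k<n$. The absolute values telescope to at most $E|y_n-y_{k_1}|$. Using (12) and $a_{k+1}\le C\beta_n\tilde s_k^2$, we obtain

$$E\sum_{k_1\le k<n}a_{k+1}\,q_k(z\pm c_{k+1})\le n^{1-\alpha+o(1)}M .$$

If $d_{i,k+1}\le d$, then $y_{k+1}=z\pm c_{k+1}$ for some $z$ within $d$ of the first coordinate of a probe of step $i$. Integrating over these two intervals of values of $z$ proves the required bound in the noisy model.

To transfer it, let $P$ be the law of the actual path. Let $Q$ be the law of the model path restricted to the event that $U$ is regular. Put $\Omega_n=\{dQ/dP\ge1/2\}$, using the absolutely continuous part of $Q$. By admissibility, $P(\Omega_n^c)$ is negligible. On $\Omega_n$ we have $P\le2Q$, which gives (14). Q.E.D.

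*Proof of the Proposition:* Let $\eta_*$ be the infimum of the numbers $\eta_0\geq 0$ such that every $\eta>\eta_0$ is admissible. It is finite, by $\mathcal O(\alpha/2)$ and Lemma 2. Apply Lemma 3 and then Lemma 2 to any $\eta>\eta_*$, and let $\eta$ decrease to $\eta_*$. This gives

$$(4H-3)\eta_*\le2(1-\alpha)+(1-H)\eta_* ,$$

that is, $(5H-4)\eta_*\le2(1-\alpha)$. Q.E.D.

### C. Annealing in the Noisy Model

From now on take $\eta=1/8$, which is admissible by R4 and the Proposition. For regular $U$ and large $n$,

$$M\le n^{1/40},\qquad\|\nabla^2V\|\le\Lambda:=n^{3/20},\qquad|V-f_0|\le C\sqrt{\log n}.\tag{16}$$

Put $\bar V=V-\min V$, and let $\pi_\beta$ be the probability measure with density proportional to $e^{-\beta\bar V}$.

We use two published results. A measure $\pi$ has *log-Sobolev constant* $\gamma$ if $\mathrm{KL}(\nu\,|\,\pi)\le(2\gamma)^{-1}\int|\nabla\log(d\nu/d\pi)|^2d\nu$ for all $\nu$.

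- If $F$ is $\gamma$-strongly convex and $G$ is bounded, the measure proportional to $e^{-F-G}$ has log-Sobolev constant $\gamma e^{-(\sup G-\inf G)}$. This combines the Bakry–Émery and Holley–Stroock theorems [2, Ch. 5].
- Suppose $\pi\propto e^{-F}$ has log-Sobolev constant $\gamma$, $\|\nabla^2F\|\le\Lambda_F$, and $0<t\le\gamma/(4\Lambda_F^2)$. If $x$ has law $\nu$, then the law $\nu^+$ of $x-t\nabla F(x)+\sqrt{2t}\,N(0,I)$, with independent noise, satisfies [15, Lemma 3]
$$\mathrm{KL}(\nu^+|\,\pi)\le e^{-\gamma t}\,\mathrm{KL}(\nu\,|\,\pi)+6p\,t^2\Lambda_F^2 .\tag{17}$$

***Lemma 4.*** Uniformly over regular $U$, the law of $\theta_n$ in (11) is at negligible total variation distance from $\pi_{\beta_n}$.

*Proof:* Put $\tau=n^{-2/5}$, $m=\lceil n^\alpha\tau\rceil$, and $N=\lfloor n/(2m)\rfloor$. Then $m\ge n^{11/20}$ and $N\le n^{9/20}$. For $0\le j\le N$ let $k_j=n-(N-j)m$. For $j<N$, let $I_j=\{k_j,\dots,k_{j+1}-1\}$ and $\tau_j=\sum_{k\in I_j}a_k$. Each $\tau_j$ is comparable to $\tau$.

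*Step 1: freezing the drift.* For $k\in I_j$, replace $D_k$ in (11) by $\Delta_k'\nabla V(\theta_{k_j})$. Given the signs, this changes only the mean of a one-dimensional Gaussian step. By (12), $E|\theta_k-\theta_{k_j}|^2\le C(\tau^2M^2+\tau)\le C\tau$. The relative entropy of the model path with respect to the frozen path is therefore at most

$$\sum_j\sum_{k\in I_j}\frac{a_k^2}{2\tilde s_k^2}\,C\Lambda^2(c_k^2+\tau)\le C\beta_n\,n^{1-\alpha}\Lambda^2\tau\le n^{-1/20+o(1)}.$$

*Step 2: comparison with a Langevin recursion.* Given the signs and $\theta_{k_j}$, the frozen increment over $I_j$ has law $N(-A_j\nabla V(\theta_{k_j}),\Sigma_j)$, where

$$A_j=\sum_{k\in I_j}a_k\Delta_k\Delta_k',\qquad\Sigma_j=\sum_{k\in I_j}\tilde s_k^2\Delta_k\Delta_k' .$$

By (10) and (4), $\tilde s_k^2=(2a_k/\beta_{k_j})(1+O(n^{-2/5}))$ on $I_j$. Hoeffding's inequality shows that, outside a negligible event and for every $j$, both $A_j/\tau_j$ and $\beta_{k_j}\Sigma_j/(2\tau_j)$ are within $Cn^{-1/4}$ of $I$.

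Condition on such signs for $k\ge k_0$. They are independent of $\theta_{k_0}$. The calculation leading to (12), applied to whole blocks, again bounds the second moments by $CM^2$. Compare the frozen path at the times $k_j$ with

$$\vartheta_{j+1}=\vartheta_j-\tau_j\nabla V(\vartheta_j)+\sqrt{2\tau_j/\beta_{k_j}}\;N(0,I),\qquad\vartheta_0=\theta_{k_0}.\tag{18}$$

The formula for the relative entropy of two Gaussian laws bounds the total by

$$CNn^{-1/2}(1+\beta_n\tau M^2)\le Cn^{-1/20}.$$

By Pinsker's inequality, it remains to prove the lemma for $\vartheta_N$.

*Step 3: decay of the entropy.* We follow the free-energy method for annealing [9]. Let $\nu_j$ be the law of $\vartheta_j$, and put $h_j=\mathrm{KL}(\nu_j\,|\,\pi_{\beta_{k_j}})$. By (16), each $\pi_{\beta_{k_j}}$ has log-Sobolev constant at least

$$C^{-1}\exp(-C\beta_n\sqrt{\log n})=n^{-o(1)},$$

where we used $b<1/2$. Since $\tau\Lambda^2=n^{-1/10}$, inequality (17) applies with $F=\beta_{k_j}V$ and $t=\tau_j/\beta_{k_j}$.

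We must also account for the change of temperature. For $\beta^+\ge\beta$,

$$\mathrm{KL}(\nu\,|\,\pi_{\beta^+})\le\mathrm{KL}(\nu\,|\,\pi_\beta)+(\beta^+-\beta)\int\bar V\,d\nu .$$

The entropy inequality gives

$$\frac\beta2\int\bar V\,d\nu\le\mathrm{KL}(\nu\,|\,\pi_\beta)+\log\frac{\int e^{-\beta\bar V/2}}{\int e^{-\beta\bar V}}\le\mathrm{KL}(\nu\,|\,\pi_\beta)+C\beta\sqrt{\log n}.$$

Here we used (16) and the fact that $f_0-\min f_0$ lies between two multiples of the squared distance to its minimizer. Finally, $\beta_{k_{j+1}}-\beta_{k_j}\le n^{\alpha-1+o(1)}\tau$. Combining these bounds with (17),

$$h_{j+1}\le\big(1-n^{-o(1)}\tau\big)h_j+n^{\alpha-1+o(1)}\tau .$$

The density of $\nu_1$ is at most $(C\beta_n/\tau)^{p/2}$, and its second moment is at most $CM^2$, so $h_1\le n$. Since $N\tau$ is comparable to $n^{1-\alpha}$,

$$h_N\le n\exp\big(-n^{1-\alpha-o(1)}\big)+n^{\alpha-1+o(1)}.$$

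This is negligible, and Pinsker's inequality completes the proof. Q.E.D.

### D. Proof of Theorem 2

By R2 and (7), $L$ is almost surely continuous and tends to infinity at infinity. A continuous Gaussian process on $\mathbf R^p$ whose increments between distinct points all have positive variance almost surely attains its infimum at no more than one point [5, Lemma 2.6]. Thus $\theta^*$ exists and is unique.

Write $\beta=\beta_n$ and $\delta_n=\ell^H\log n$, so that $\beta\delta_n\to0$. Let $\mathcal E$ be the event that $\xi\le\beta$, that (8) and (9) hold, and that $|\hat\theta_n|\le n^A$. Negligible quantities are $O(e^{-\beta})$, so $P(\mathcal E^c)\le Ce^{-\beta}$.

On $\mathcal E$, the quadratic growth of $f$ and (7)–(9) give $|\theta^*|\le C\beta$, and also $V(x)\ge V(0)+|x|$ for $|x|\ge C\beta$. This has three consequences.

First, by (9),

$$L(\hat\theta_n)-L(\theta^*)\le\bar V(\hat\theta_n)+2\delta_n .$$

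Second, $\int e^{-\bar V}\le C\beta^p$.

Third, $V$ has a minimizer in $\{|x|\le C\beta\}$. By (7) and (9), $\bar V\le C/\beta$ within distance $\beta^{-6}$ of that point. Hence $\int e^{-\beta\bar V}\ge\beta^{-6p}/C$.

Therefore, on $\mathcal E$ and for $0<\epsilon\le1$,

$$\pi_\beta\{\bar V>\epsilon-2\delta_n\}\le e^{-(\beta-1)(\epsilon-2\delta_n)}\,\frac{\int e^{-\bar V}}{\int e^{-\beta\bar V}}\le C\beta^{7p}e^{-\epsilon\beta}.$$

The event $\{\bar V(\hat\theta_n)>\epsilon-2\delta_n\}$ depends only on $(U,\hat\theta_n)$. By the Proposition and Lemma 4, its probability differs negligibly from $E\,\pi_\beta\{\bar V>\epsilon-2\delta_n\}$. This proves (5) for large indices, and increasing $C$ covers the rest.

For every $r>0$, we have $\inf_{|\theta-\theta^*|\ge r}L(\theta)>L(\theta^*)$ almost surely. Thus (5) implies (a).

For (b), fix $\epsilon\in(0,1]$. Let $F_j$ be the fraction of indices $k\in[2^j,2^{j+1})$ for which $L(\hat\theta_k)-L(\theta^*)>\epsilon$. On this range $\beta_k$ is comparable to $j^b$, so (5) gives $\sum_jEF_j<\infty$. Hence $F_j\to0$ almost surely, and these indices have density zero. A diagonal argument over $\epsilon=1,1/2,1/3,\dots$ yields a set of density one along which $L(\hat\theta_k)\to L(\theta^*)$. Along this set $\hat\theta_k\to\theta^*$. Q.E.D.
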